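# Unique Prediction with Latent Aggregative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which influence networks give a latent aggregative game exactly one equilibrium in every context and at every level of entropy regularization. The answer depends on the number of actions. With two actions it is a classical sign condition on principal minors, which holds on an open set of dense networks. We show that a third action, such as abstention, makes the property rigid: a strongly connected, non-bipartite network has it if and only if it is weighted zero-sum. Bipartite networks provide exceptions for every finite number of actions, but only the weighted zero-sum ones survive all action sets. For a family of four-player games we find the exact number of actions at which uniqueness is lost. It is set by the simplest fraction between two weights, and can be any integer from three upward. Deciding the property is coNP-complete for each fixed number of actions, yet takes polynomial time for all action sets at once.

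## 1 Introduction

Latent aggregative games (LAGs), introduced by Garg and Jaakkola [1], predict a joint outcome such as a roll call vote as an equilibrium. A context sets the private types of the players, and a signed, asymmetric matrix $W$ specifies how they influence each other. However, a game can have several equilibria, and then the initialization decides what is predicted. Since $W$ is shared by all contexts, it is natural to ask which $W$ rule this out. LAGs add a twist, because the same $W$ defines a game on any action set. Indeed, the recovery theory in [1] uses two actions, while the voting experiments use three. Can an abstention option destroy uniqueness? Can a hundredth option destroy it when ninety-nine did not?

Previous work offers mainly sufficient conditions. Monotonicity and spectral bounds give uniqueness when regularization dominates the interactions [3, 4, 5, 6]. Weighted zero-sum polymatrix games have a unique logit equilibrium at every temperature [7], and a reversibility condition plays a similar role in a related preference model [8]. Exact criteria come from linear complementarity: P-matrices for scalar strategies [9, 10], and orientation or index conditions on polyhedra [11, 12]. These involve exponentially many determinants and do not reveal which networks qualify. The closest converse that we know is dynamical: in two-player games, stability of a mixed equilibrium under all perturbed best response dynamics forces a rescaled zero-sum game [13].

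We prove a converse to the uniqueness theorem of [7] for LAGs, with no assumption on dynamics. On a strongly connected network that is not bipartite, uniqueness with three actions already forces the weighted zero-sum structure. For dense networks on $n$ players, one extra action thus shrinks the admissible set from full dimension to codimension $\binom{n-1}{2}$.

Bipartite networks behave differently. We show that no finite number of actions forces them to be weighted zero-sum, although all action sets together do. The latter statement resembles the semidefinite duality for diagonal stability [14], but our test matrices must be softmax Jacobians. This restriction introduces arithmetic, which we resolve exactly for a four-player family.

Finally, we settle the complexity of recognizing these games. Recognizing P-matrices and $\mathrm P_0$-matrices is known to be hard [17, 18]. We show that hardness persists for every fixed number of actions, despite the rigidity above.

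## 2 Basic model of unique prediction

There are $n$ players and a common action set $[m]$, with $m\ge2$. The matrix $W=(w_{ij})$ is real with zero diagonal. Player $i$ has a type $z_i\in\mathbb R^m$, plays a distribution $\sigma_i$ on $[m]$, and receives
$$U_i=\sigma_i^\top\Big(\sum_j w_{ij}\sigma_j-z_i\Big)+\tau\,\mathbb H(\sigma_i),$$
where $\mathbb H$ is entropy and $\tau\ge0$ is the temperature. For $\tau>0$ the equilibria are the logit equilibria [2], i.e., the solutions of
$$\sigma_i=\zeta\Big(\big(\textstyle\sum_j w_{ij}\sigma_j-z_i\big)/\tau\Big),\qquad i\in[n],$$
where $\zeta$ is the softmax. The types are learned functions of the context, so we let them be arbitrary. We call $W$ **$m$-determinate** if the game with $m$ actions has exactly one equilibrium for every $z$ and every $\tau>0$. This property is invariant under positive scaling of $W$. It concerns the shape of the influences, not their strength.

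The network of $W$ has an arc $i\to j$ when $w_{ij}\ne0$. A *component* is a principal submatrix on a strongly connected component. We call $W$ *bipartite* if the underlying undirected graph is, and *weighted zero-sum* if there are $d_i>0$ with
$$d_iw_{ij}=-d_jw_{ji}\qquad\text{for all } i,j .$$

For nonempty $B\subseteq[m]$, let $T(B)$ be the space of vectors supported on $B$ whose entries sum to zero. Let $N_B$ be its basis matrix, with columns $e_a-e_{\min B}$ for $a\in B\setminus\{\min B\}$. A *support profile* is a tuple $S=(S_1,\dots,S_n)$ of nonempty subsets of $[m]$. Its *support minor* is the block determinant
$$D_S(W)=\det\big[-w_{ij}N_{S_i}^\top N_{S_j}\big]_{i,j},$$
of order $|S|=\sum_i(|S_i|-1)$. Empty determinants equal 1. Our starting point specializes the classical orientation argument [11, 12].

**Proposition 1 (Support minor criterion).** *The following are equivalent.*

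*(a) $W$ is $m$-determinate.*

*(b) $D_S(W)\ge0$ for every support profile $S$.*

*(c) For $\tau=0$, the Nash equilibrium is unique for almost every $z$.*

*If they fail, then for each sufficiently small $\tau\ge0$ there are at least three equilibria on a nonempty open set of types.*

We will use four immediate consequences of (b).

- Determinacy passes to fewer actions and, by taking singleton supports, to principal submatrices.
- $W$ is $m$-determinate if and only if its components are, since the determinants are block triangular.
- A weighted zero-sum $W$ is $m$-determinate for all $m$, since real skew-symmetric matrices have nonnegative determinants.
- $W$ is 2-determinate if and only if all principal minors of $-W$ are nonnegative. In particular, determinacy implies $w_{ij}w_{ji}\le0$.

All proofs are in the supplementary material.

## 3 Unique prediction with three actions

With two actions, determinacy can survive arbitrary small changes to a dense network. Let $-W$ have entries $1$ above the diagonal and $-2$ below it. Its principal minors of order $k$ equal $(2^k+2(-1)^k)/3$, which is positive for $k\ge2$. Hence every nearby matrix with zero diagonal is 2-determinate. We now show that a third action removes this freedom.

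**Theorem 1 (Rigidity with three actions).** *Let $W$ be strongly connected and not bipartite, and let $m\ge3$. Then $W$ is $m$-determinate if and only if it is weighted zero-sum.*

Thus almost every dense network on three or more players has multiple equilibria for some types and temperature once abstention is allowed. A single odd cycle constrains the entire component, including even cycles that lie far away from it.

## 4 General action sets and uniqueness

We next consider all action sets together, and then the exceptions that remain for any single one.

**Theorem 2 (Uniqueness for all action sets).** *$W$ is $m$-determinate for every $m$ if and only if each component of $W$ is weighted zero-sum.*

We write a bipartite network as
$$W[X,Y]=\begin{pmatrix}0&X\\-Y^\top&0\end{pmatrix},$$
which is zero-sum when $X=Y$. For $0<\alpha<\beta$ we define a four-player network and a finite set of fractions, not necessarily in lowest terms:
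$$W_{\alpha,\beta}=W[X(\alpha),X(\beta)],\qquad X(t)=\begin{pmatrix}1&1\\1&-t\end{pmatrix},$$
$$F_m=\{p/q:\ p,q\in\mathbb Z_{\ge1},\ 3\le p+q\le m\}.$$

**Theorem 3 (No finite action set suffices).**

*(a) Fix $m$ and a connected bipartite graph that contains a cycle. Among the networks supported on this graph, a nonempty open set is $m$-determinate and not weighted zero-sum.*

*(b) $W_{\alpha,\beta}$ is $m$-determinate if and only if $(\alpha,\beta)\cap F_m=\emptyset$. In particular, for every $m\ge2$, the network $W_{m-1,m+1}$ is $m$-determinate but not $(m+1)$-determinate.*

These results bear on the protocols LAG-FP and LAG-GP of [1], under both active and passive aggregators. The anticipation terms vanish at rest, so every equilibrium gives a rest point. If a component of $W$ is not weighted zero-sum, then for some action set, types and temperature, no choice of anticipation parameters makes the limit independent of the initial state. We do not claim that the additional equilibria are always stable.

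## 5 Recognizability of the games

Theorem 2 reduces determinacy for all action sets to a linear feasibility problem in the weights $d_i$. Theorem 1 does the same for fixed $m\ge3$ on strongly connected, non-bipartite networks. The remaining case is hard.

**Theorem 4 (Hardness for each action set).** *For every fixed $m\ge2$, deciding whether a rational matrix $W$ is $m$-determinate is coNP-complete, even for bipartite $W$.*

Unless P = NP, the bipartite exception in Theorem 1 therefore has no efficiently checkable description.

## 6 Examples

### 6.1 A committee of three

Take $w_{i,i+1}=-2$ and $w_{i,i-1}=1$, with indices modulo 3. The principal minors of $-W$ of orders 1, 2, 3 are $0,2,7$, so binary votes have a unique equilibrium for all types and all $\tau>0$.

Now allow three actions, with $z_i(i)=3/2$, $z_i(i+1)=0$, $z_i(i+2)=3$ and $\tau=0$. The payoffs of player $i$ are as follows.

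| Other players | Action $i$ | Action $i+1$ | Action $i+2$ |
|---|---|---|---|
| each $j$ plays $j$ | $\mathbf{-3/2}$ | $-2$ | $-2$ |
| each $j$ plays $j+1$ | $-1/2$ | $\mathbf{0}$ | $-5$ |

Both profiles are strict equilibria, and they disagree on every vote.

### 6.2 A committee of four

The network $W_{3,\,3.01}$ differs from a zero-sum network by $0.01$ in one weight. A fraction $p/q\in(3,3.01)$ has $q\ge101$ and $p\ge304$, and $304/101$ lies in this interval. By Theorem 3, the equilibrium is always unique with up to 404 actions, but not with 405.

## References

[1] V. K. Garg and T. Jaakkola. Strategic prediction with latent aggregative games. arXiv:1905.12169, 2019.

[2] R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games Econ. Behav.* 10, 1995.

[3] J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica* 33, 1965.

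[4] F. Parise and A. Ozdaglar. A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis. *Games Econ. Behav.* 114, 2019.

[5] E. Melo. On the uniqueness of quantal response equilibria and its application to network games. *Econ. Theory* 74, 2022.

[6] T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

[7] S. Leonardos, G. Piliouras and K. Spendlove. Exploration-exploitation in multi-agent competition: Convergence with bounded rationality. *NeurIPS*, 2021.

[8] M. Vojnovic. Aggregation rules induced by KL-regularised preference dynamics on networks. arXiv:2611.30941, 2026.

[9] H. Samelson, R. M. Thrall and O. Wesler. A partition theorem for Euclidean n-space. *Proc. Amer. Math. Soc.* 9, 1958.

[10] P. Naghizadeh and M. Liu. Provision of public goods on networks: On existence, uniqueness, and centralities. arXiv:1604.08910, 2016.

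[11] S. M. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.* 17, 1992.

[12] L. S. Shapley. A note on the Lemke–Howson algorithm. *Math. Programming Study* 1, 1974.

[13] J. Hofbauer and E. Hopkins. Learning in perturbed asymmetric games. *Games Econ. Behav.* 52, 2005.

[14] G. P. Barker, A. Berman and R. J. Plemmons. Positive diagonal solutions to the Lyapunov equations. *Linear Multilinear Algebra* 5, 1978.

[15] R. Loewy. Principal minors and diagonal similarity of matrices. *Linear Algebra Appl.* 78, 1986.

[16] A. Chatterjee, S. Ghosh, R. Gurjar and R. Raj. Characterizing and testing principal minor equivalence of matrices. arXiv:2410.01961, 2024.

[17] G. E. Coxson. The P-matrix problem is co-NP-complete. *Math. Programming* 64, 1994.

[18] P. Tseng. Co-NP-completeness of some matrix classification problems. *Math. Programming* 88, 2000.

[19] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

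[20] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.

---

# Supplementary Material

## A The support minor criterion

We begin with an outline. Support minors are the coefficients of the Jacobian determinant of the equilibrium equations. With three actions we can reverse the sign that an odd cycle contributes, so inequalities become equations, and a theorem of Loewy solves them. With more actions, groups of interchangeable actions rescale an even cycle by any rational ratio.

Let $\mathbf W=W\otimes I_m$, and let
$$J(\sigma)=\operatorname{diag}(\sigma)-\sigma\sigma^\top=\sum_{a<b}\sigma(a)\sigma(b)(e_a-e_b)(e_a-e_b)^\top$$
be the softmax Jacobian. For symmetric operators $J_1,\dots,J_n$ on $T=T([m])$, extended by zero on constant vectors, define
$$\chi_W(J)=\det\big(I-\operatorname{diag}(J_1,\dots,J_n)\mathbf W\big).$$

**Lemma U1.** *For all distributions $\sigma_i$ and reals $t_i$,*
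$$\chi_W\big(t_1J(\sigma_1),\dots,t_nJ(\sigma_n)\big)=\sum_S D_S(W)\prod_i\Big(t_i^{|S_i|-1}\prod_{a\in S_i}\sigma_i(a)\Big).\tag{1}$$

*Proof.* Both sides are polynomial, so assume that all $t_i$ and $\sigma_i(a)$ are positive. Put
$$E=I_n\otimes\mathbf 1_m,\qquad \Lambda=\operatorname{diag}(t_i\sigma_i(a)),\qquad \mathcal B(K)=\begin{pmatrix}K&-E\\E^\top&0\end{pmatrix}.$$
By Schur complements, $\det\mathcal B(\Lambda^{-1})=\prod_it_i/\det\Lambda$, and the upper left block of $\mathcal B(\Lambda^{-1})^{-1}$ is
$$\Lambda-\Lambda E(E^\top\Lambda E)^{-1}E^\top\Lambda=\operatorname{diag}(t_iJ(\sigma_i)).$$
Hence the left side of (1) equals $\det\mathcal B(\Lambda^{-1}-\mathbf W)\cdot\det\Lambda/\prod_it_i$.

Expand $\det\mathcal B(\Lambda^{-1}-\mathbf W)$ in the entries of $\Lambda^{-1}$. The coefficient of $\prod_i\prod_{a\notin S_i}(t_i\sigma_i(a))^{-1}$ is the principal minor of $\mathcal B(-\mathbf W)$ on the border and the pairs $(i,a)$ with $a\in S_i$. It vanishes if some $S_i$ is empty. Otherwise, subtract row and column $(i,\min S_i)$ from the other rows and columns of player $i$, and expand along the border. This leaves $D_S(W)$. ∎

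The terms of (1) with $|S|=0$ sum to 1. So if all support minors are nonnegative, then
$$\chi_W\big(t_1J(\sigma_1),\dots,t_nJ(\sigma_n)\big)\ge1\qquad\text{whenever all }t_i\ge0.\tag{2}$$

**Proof of Proposition 1.** Let $\tau>0$, and apply $\zeta$ playerwise. Via $\sigma=\zeta(y/\tau)$, equilibria correspond bijectively to solutions of
$$\Phi_\tau(y):=y-\mathbf W\zeta(y/\tau)=-z .$$
The map $\Phi_\tau$ is a bounded perturbation of the identity, so it is proper and has degree 1. Its Jacobian determinant is (1) with $t_i=1/\tau$. Under (b), every solution has local degree $+1$ by (2), which gives (a).

Suppose that $D_S(W)<0$, and take $\sigma_i$ uniform on $S_i$. The term of $S$ dominates (1) as $\tau\to0$. For each small $\tau$, the determinant is therefore negative at $\sigma$, and at nearby completely mixed profiles. The image under $\Phi_\tau$ of the set where the determinant is negative is nonempty and open. By Sard's theorem and properness, it contains a nonempty open set of regular values. Each such value has a preimage of local degree $-1$, and hence at least two of local degree $+1$.

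Now let $\tau=0$, and let $\Pi$ be the playerwise Euclidean projection onto the simplex. Equilibria are the solutions of $\sigma=\Pi(\sigma+\mathbf W\sigma-z)$. They correspond bijectively to solutions of
$$\Phi_0(y):=y-\Pi(y)-\mathbf W\Pi(y)=-z .$$
This map also has degree 1. It is piecewise affine, with one full-dimensional cell for each support profile $S$ of $\Pi(y)$. On that cell its derivative is $I-P_S-\mathbf WP_S$, where $P_S$ is the orthogonal projection onto $\bigoplus_iT(S_i)$. The determinant of this derivative has the sign of $D_S(W)$.

For $z$ outside finitely many hyperplanes, all solutions lie in the interiors of nonsingular cells. The same degree count now gives exactly one solution under (b). If $D_S(W)<0$, it gives at least three on an open subset of the image of the cell of $S$. ∎

## B Rigidity with three actions

In this section $m=3$, so $T$ is a plane. Let $P_1,P_2,P_3$ be the orthogonal projections onto the lines spanned by $e_2-e_3$, $e_3-e_1$ and $e_1-e_2$. They form a basis of the symmetric operators on $T$. Their product, in any order, has trace $-1/8$.

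Call an operator *admissible* if it equals $tJ(\sigma)$ with $t\ge0$. Each $P_a$ is admissible. For completely mixed $\sigma$, the operator $J(\sigma)$ is a positive multiple of $\sum_aP_a/\sigma(a)$, so all strictly positive combinations of the $P_a$ are admissible. Uniform $\sigma$ gives $I_T/3$.

**Lemma T1.** *If $W$ is 3-determinate and its principal minors of odd order vanish, then $\chi_W(-J)=\chi_W(J)$ for all symmetric $J_1,\dots,J_n$.*

*Proof.* In (1), take every $\sigma_i$ uniform and every $t_i=t$. The left side is $\det(I-tW/3)^2$, which is even in $t$. The coefficient of $t^k$ on the right is a strictly positive combination of the nonnegative numbers $D_S(W)$ with $|S|=k$. Thus all support minors of odd order vanish. By (1), the identity holds for admissible $J_i$. These contain an open set of symmetric operators, so the identity holds as a polynomial identity. ∎

**Lemma T2.** *If $W$ is 3-determinate, then its principal minors of odd order vanish.*

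*Proof.* We use induction on $n$, the case $n=1$ being trivial. It suffices to show that $\det W=0$ for odd $n\ge3$.

For $U\subseteq[n]$, let $\gamma_U(J)$ be the coefficient of $\prod_{i\in U}t_i$ in $\chi_W(t_1J_1,\dots,t_nJ_n)$. It depends only on the principal submatrix on $U$. By induction and Lemma T1, it vanishes when $U$ is a proper subset of odd size.

Every partition of $[n]$ into at least two parts has a proper part of odd size. Therefore $\gamma_{[n]}(J)$ is also the coefficient of $t_1\cdots t_n$ in the formal series $\log\chi_W$. From $\log\det(I-K)=-\sum_k\operatorname{tr}(K^k)/k$ we get
$$\gamma_{[n]}(J)=-\sum_{C=(i_1,\dots,i_n)}w(C)\operatorname{tr}(J_{i_1}\cdots J_{i_n}),$$
where $C$ ranges over directed Hamiltonian cycles and $w(C)=w_{i_1i_2}\cdots w_{i_ni_1}$.

By (1), $\gamma_{[n]}(J)\ge0$ for admissible $J_i$. Let $h=\sum_Cw(C)$. The choice $J=(I_T,\dots,I_T)$ gives $-2h\ge0$. The choice $J=(P_1,P_2,P_3,I_T,\dots,I_T)$ gives $h/8\ge0$. So $h=0$. Finally, $J=(P_1,\dots,P_1)$ gives $\det(-W)=\gamma_{[n]}(J)=-h=0$. ∎

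We use the following result of Loewy [15]; see also [16].

**Loewy's theorem.** *Let $H$ be an irreducible matrix of order at least 4. Suppose that for every partition $(U,V)$ of its indices with $|U|,|V|\ge2$, one of $H[U,V]$ and $H[V,U]$ has rank at least 2. If $H'$ has the same corresponding principal minors as $H$, then $H'$ or $H'^\top$ equals $\Lambda H\Lambda^{-1}$ for an invertible diagonal $\Lambda$ over the same field.*

The matrix $W$ itself may violate the rank hypothesis. We repair this by duplicating the players.

**Proof of Theorem 1.** Sufficiency was noted in Section 2. For necessity we may take $m=3$. Choose generic vectors $u_{i1},u_{i2}\in T$ for each player, and define the $2n\times2n$ matrix
$$H_{(i,a),(j,b)}=w_{ij}\langle u_{ia},u_{jb}\rangle .$$
For $J_i=t_{i1}u_{i1}u_{i1}^\top+t_{i2}u_{i2}u_{i2}^\top$, Sylvester's determinant identity gives
$$\chi_W(J)=\det\big(I-\operatorname{diag}(t_{ia})H\big).$$
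By Lemmas T1 and T2, this polynomial is even. Hence the odd principal minors of $H$ vanish, and $H$ and $-H$ have the same principal minors.

By genericity all the inner products are nonzero. The network of $H$ is thus that of $W$ with every vertex duplicated. It is strongly connected, and remains so after any one vertex is deleted.

Consider a partition $(U,V)$ with $|U|,|V|\ge2$. No single vertex meets all arcs from $U$ to $V$, since deleting it would destroy strong connectivity. By König's theorem, two of these arcs are disjoint. The $2\times2$ minor of $H[U,V]$ on their endpoints is a polynomial in four separate vector variables. It is nonzero when both ends of one arc receive a unit vector and both ends of the other receive an orthogonal unit vector. So generically $H[U,V]$ has rank at least 2, simultaneously for all such partitions.

Apply Loewy's theorem with $H'=-H$. Restricting to the indices $(i,1)$ and cancelling the inner products, we obtain nonzero reals $\lambda_i$ such that
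$$\lambda_iw_{ij}=-\lambda_jw_{ij}\ \text{ for all }i,j,\qquad\text{or}\qquad\lambda_iw_{ij}=-\lambda_jw_{ji}\ \text{ for all }i,j .$$
In the first case the signs of the $\lambda_i$ form a bipartition, which is excluded. In the second, $w_{ij}w_{ji}\le0$ shows that $\lambda_i$ and $\lambda_j$ have the same sign whenever $w_{ij}\ne0$. Then $d_i=|\lambda_i|$ are the required weights. ∎

## C General action sets

For $W[X,Y]$, denote the row players by $i$ and the column players by $j'$. Put $X_S=[x_{ij}N_{S_i}^\top N_{S_{j'}}]_{i,j}$. Let $\Gamma_S(X)=\det X_S$ if this matrix is square, and $\Gamma_S(X)=0$ otherwise. Then
$$D_S(W[X,Y])=\det\begin{pmatrix}0&-X_S\\Y_S^\top&0\end{pmatrix}=\Gamma_S(X)\,\Gamma_S(Y).\tag{3}$$

Given a partition of the actions into groups $B_1,B_2,\dots$, let $b_s$ be the uniform distribution on $B_s$. A *contrast* is a vector $b_s-b_{s'}$ with $s\ne s'$.

**Lemma G1.** *If $W$ is $m$-determinate and $u_1,\dots,u_n$ are contrasts for one partition of $[m]$, then $\det\big(-w_{ij}\langle u_i,u_j\rangle\big)\ge0$.*

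*Proof.* Otherwise $(w_{ij}\langle u_i,u_j\rangle)$ has an eigenvalue $\lambda>0$, with a real eigenvector $\xi$. For $u_i=b_s-b_{s'}$, put $\sigma_i=(b_s+b_{s'})/2$. Every vector $v$ that is constant on each group satisfies $J(\sigma_i)v=\frac14\langle u_i,v\rangle u_i$. So $(\xi_iu_i)_i$ is an eigenvector of $\operatorname{diag}(J(\sigma_i))\mathbf W$ with eigenvalue $\lambda/4$. This contradicts (2) at $t_i=4/\lambda$. ∎

For vectors $u_1,\dots,u_\ell$ around a cycle of even length $\ell\ge4$, with $u_{\ell+1}=u_1$, put
$$g_0=\prod_{i\text{ odd}}\langle u_i,u_{i+1}\rangle,\qquad g_1=\prod_{i\text{ even}}\langle u_i,u_{i+1}\rangle .$$

**Lemma G2.** *Let $p,q\ge1$ be integers. There are contrasts on $p+q+2$ actions with $g_1/g_0=p/q$. If $p+q\ge3$, there are contrasts on $p+q$ actions with $g_1/g_0=-p/q$.*

*Proof.* It suffices to treat $\ell=4$, since setting $u_5=\dots=u_\ell=u_4$ multiplies both products by $\|u_4\|^{\ell-4}$.

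For the first claim, take groups of sizes $q,p,1,1$ and $u_s=b_s-b_{s+1}$, with indices modulo 4. The successive inner products are $-1/p,\,-1,\,-1,\,-1/q$.

For the second, suppose that $q\ge2$. Take groups of sizes $1,p,q-1$, and put $u_1=b_1-b_2$, $u_2=b_2-b_3$ and $u_3=u_4=b_3-b_1$. The successive inner products are $-1/p,\ -1/(q-1),\ q/(q-1),\ -1$. If $q=1$, exchange $p$ and $q$ and then rotate the cycle by one step, which inverts the ratio. ∎

**Proof of Theorem 2.** Sufficiency was noted in Section 2. Let $W$ be $m$-determinate for all $m$. We may assume that it is strongly connected and, by Theorem 1, bipartite. Call a directed cycle $C$ *balanced* if $|w(C)|=|w(\bar C)|$, where $\bar C$ is its reversal.

Suppose that every cycle is balanced. Each arc lies on a cycle, so its reverse is also present. The product of the ratios $|w_{ij}/w_{ji}|$ along any closed walk is 1. As in Kolmogorov's criterion, there are $d_i>0$ with $d_j/d_i=|w_{ij}/w_{ji}|$ on every arc. Since $w_{ij}w_{ji}\le0$, the network is weighted zero-sum.

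Otherwise, let $C$ be a shortest unbalanced cycle. Its length $\ell$ is even and at least 4. We claim that it has no chord. A chord $i\to j$ would close a shorter, hence balanced, cycle $C_1$ with one part of $C$. Then $j\to i$ would also be an arc, closing a balanced cycle $C_2$ with the other part. The identity $w(C_1)w(C_2)=w(C)w_{ij}w_{ji}$ and its reversal would make $C$ balanced.

Restrict $W$ to $C=(1,\dots,\ell)$, and write it as $W[X,Y]$ with the odd players as rows. The cycle has exactly two perfect matchings. As in (3), the determinant in Lemma G1 therefore factors as
$$(x_0g_0+x_1g_1)(y_0g_0+y_1g_1),$$
where $x_0,x_1$ and $y_0,y_1$ are the signed products of the entries of $X$ and $Y$ along the two matchings. Here $|x_0y_1|=|w(C)|$ is nonzero and differs from $|x_1y_0|=|w(\bar C)|$. Thus $(x_0+x_1\rho)(y_0+y_1\rho)$ has a simple zero at $-y_0/y_1$, and is negative at some nonzero rational $\rho$.

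Lemma G2 realizes $g_1/g_0=\rho$, using $2/2$ if $\rho=-1$. This contradicts Lemma G1. ∎

**Proof of Theorem 3(a).** View each of the finitely many $\Gamma_S$ as a polynomial in the entries on the given graph. Choose $X_0$, with all these entries nonzero, at which none of the nonzero polynomials vanishes. By (3), $W[X,Y]$ is $m$-determinate whenever $X$ and $Y$ are close to $X_0$. Removing the closed, nowhere dense set on which a fixed cycle is balanced leaves the required open set. ∎

**Proof of Theorem 3(b).** Suppose first that $p/q\in(\alpha,\beta)$ with $3\le p+q\le m$. Place the negative ratio contrasts of Lemma G2 around the cycle $1,1',2,2'$. The determinant in Lemma G1 is $g_0^2(\alpha-p/q)(\beta-p/q)<0$, so $W_{\alpha,\beta}$ is not $m$-determinate.

For the converse, (3) reduces our task to the following claim: *each polynomial $t\mapsto\Gamma_S(X(t))$ either vanishes identically or has all its positive roots in $F_m$.*

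Assume that $X_S$ is square, and write $X=X(t)$ with $t>0$. For each action $a$, let $R_a=\{i:a\in S_i\}$ and $C_a=\{j:a\in S_{j'}\}$. A vector is orthogonal to $T(S_i)$ exactly when it is constant on $S_i$. So $X_S$ is singular if and only if there are $c\in\mathbb R^2$ and vectors $v^a\in\mathbb R^2$ supported on $C_a$, not all zero, such that
$$(Xv^a)_i=c_i\quad(i\in R_a),\qquad\qquad\sum_av^a=0.\tag{4}$$
Since the supports are nonempty, $c\ne0$ forces some $v^a\ne0$.

All minors of $X$ are nonzero. The local equations at $a$ thus have a kernel of dimension $(|C_a|-|R_a|)_+$, and their solvability imposes $(|R_a|-|C_a|)_+$ conditions on $c$. Since $X_S$ is square, these two quantities have the same sum $r$ over all actions.

A one-dimensional kernel is $f^\perp$, where $f$ is a coordinate vector or a row of $X$. A single condition confines $c$ to the span of a coordinate vector or a column of $X$. In each list, the four lines are distinct for every $t>0$. So whether the kernels form a direct sum in $\mathbb R^2$ does not depend on $t$. If they do not, then (4) has a nonzero solution with $c=0$ for all $t$. By transposition, $X_S$ is also singular for all $t$ if the conditions on $c$ are dependent. We may therefore assume that both families are independent, and so $r\le2$.

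*Case $r=2$.* The conditions force $c=0$. The direct sum then forces every $v^a=0$, so there is no positive root.

*Case $r=0$.* We have $v^a=Z_ac$, where $Z_a$ is the inverse of $X[R_a,C_a]$ padded with zeros. Each $Z_a$ has the weak sign pattern $\left(\begin{smallmatrix}+&+\\+&-\end{smallmatrix}\right)$, and the positions of its zeros do not depend on $t$. No cancellation occurs in $\det\sum_aZ_a$, so its vanishing does not depend on $t$.

*Case $r=1$.* One action has a kernel $f^\perp$, and another confines $c$ to a line. Call these two actions special. A nonzero solution needs $c\neq0$, so we normalize $c$ to be the relevant coordinate vector or column. The local equations then determine the numbers $\mu_a=f^\top v^a$, and (4) is solvable if and only if $\sum_a\mu_a=0$. There are four possibilities.

1. *$f=e_j$ and $c=e_k$.* The special actions contribute 0, and the others contribute $(Z_a)_{jk}$. Again there is no cancellation, so vanishing does not depend on $t$.

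2. *$f$ is row $i$ and $c=e_k$.* Every action with $i\in R_a$ contributes $c_i$. If $k=i$, all other actions contribute 0 and the sum is positive. If $k\ne i$, the only nonzero terms have $R_a=\{k\}$ and $C_a=\{j\}$, and equal $x_{ij}/x_{kj}$. The sum is then $q-pt^{\pm1}$ for integers $p,q\ge0$ with $p+q\le m-2$. Unless it vanishes identically, a positive root lies in $F_m$. For $p=q=1$, this holds because $m\ge4$ and $1=2/2$.

3. *$f$ is a coordinate vector and $c$ is a column.* Since $X^\top=X$, transposing $X_S$ gives the previous possibility.

4. *$f$ is row $i$ and $c$ is column $j$.* If $i\in R_a$, then $\mu_a=x_{ij}$. The same holds if $j\in C_a$, because $e_j$ solves the local equations. This covers both special actions. The only other nonzero terms have $R_a=\{k\}$ and $C_a=\{l\}$ with $k\ne i$ and $l\ne j$, and equal $x_{il}x_{kj}/x_{kl}=-t^{\pm1}x_{ij}$. The sum is $x_{ij}(q-pt^{\pm1})$ with $q\ge2$ and $p+q\le m$, so a positive root lies in $F_m$.

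This proves the claim. Finally, $m/1\in(m-1,m+1)$, while every fraction $p/q>m-1$ has $p+q\ge m+1$. ∎

## D Recognizability of the games

We use the hardness of gap Label Cover [19, 20]. An instance is a bipartite graph with a map $\pi_{uv}:\Sigma\to\Sigma$ on each edge. A labeling $\lambda$ satisfies $uv$ if $\pi_{uv}(\lambda_u)=\lambda_v$. For every $\delta>0$ there is a fixed alphabet $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those where no labeling satisfies more than a $\delta$ fraction of the edges. The next lemma is the usual list decoding argument.

**Lemma H1.** *Fix $\kappa\ge2$. For systems $M\xi=b$ with coefficients in $\{0,\pm1\}$, it is NP-hard to distinguish the following cases.*

*YES: there is a solution with entries in $\{0,1\}$.*

*NO: there is no real solution whose entries take at most $\kappa$ distinct values.*

*Proof.* Take $\delta<\kappa^{-2}$. Introduce $\xi_{v,B}$ for each vertex $v$ and each $B\subseteq\Sigma$, and impose
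$$\xi_{v,B}=\sum_{a\in B}\xi_{v,\{a\}},\qquad\xi_{v,\Sigma}=1,\qquad\xi_{v,\{a\}}=\xi_{u,\pi_{uv}^{-1}(a)} .$$
A satisfying labeling gives the solution $\xi_{v,B}=\mathbf 1[\lambda_v\in B]$.

Conversely, take a solution with at most $\kappa$ values. Any $k$ nonzero reals have at least $k+1$ distinct subset sums. Hence each list $\{a:\xi_{v,\{a\}}\ne0\}$ has at most $\kappa$ elements. The lists are nonempty, and the lists at the ends of each edge contain a satisfying pair. Choosing labels uniformly from the lists satisfies at least a $\kappa^{-2}$ fraction of the edges in expectation. ∎

**Proof of Theorem 4.** A negative support minor certifies failure, so the problem is in coNP. For hardness, take a system from Lemma H1 with $\kappa=4^m+2m$, having $K$ equations and $h$ unknowns.

*Construction.* Let $X(t,s)$ be indexed by $0,\dots,h$, with $x_{00}=t$, and with $x_{0i}=s_i$ and $x_{i0}=x_{ii}=1$ for $i\ge1$. All other entries are zero. Each $\Gamma_S(X(t,s))$ is an integer polynomial in $(t,s)$, homogeneous of degree $|S_0|-1<m$. The absolute values of its coefficients sum to at most $L=\nu!\,2^\nu$, where $\nu=m(h+1)$. Define
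$$Q=LK^m+1,\qquad k_e=\sum_{j=1}^m(mK^m+1)^je^j,\qquad \bar y_e=Q^{k_e}\qquad(e\in[K]),$$
$$\bar s=M^\top\bar y,\qquad \bar t=b^\top\bar y,\qquad R=1+\max(|\bar t|,\|\bar s\|_\infty),\qquad\varepsilon=\frac1{2mLR^m}.$$
For fixed $m$ these numbers have polynomial bit length. We output
$$W=W\big[X(\bar t-\varepsilon,\bar s),\,X(\bar t+\varepsilon,\bar s)\big].$$

*YES instances.* Some $U\subseteq[h]$ has $\sum_{i\in U}\bar s_i=\bar t$. Take $S_i=S_{i'}=\{1,2\}$ for $i\in U\cup\{0\}$, and singletons elsewhere. Then $\Gamma_S(X(t,\bar s))=2^{|U|+1}(t-\bar t)$, so $D_S(W)<0$ by (3).

*NO instances.* Fix $S$ for which $\Gamma_S(X(t,s))$ is not the zero polynomial. We first show that $[h]$ splits into at most $\kappa$ classes such that $\Gamma_S$ depends on $s$ only through its sums over the classes.

Let $G_i=N_{S_i}^\top N_{S_{i'}}$ for $i\ge1$. If $G_i$ has dependent rows, a nontrivial combination of the rows in block $i$ of $X_S$ is supported on block column $0'$. That block has at most $m-1$ columns, so at most $m-1$ indices behave in this way. Likewise, at most $m-1$ of the $G_i$ have dependent columns. Put each of these indices in its own class.

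The remaining $G_i$ are invertible or empty. Eliminating them by a Schur complement changes only the $(0,0')$ block, from which it subtracts
$$\sum_is_i\,N_{S_0}^\top N_{S_{i'}}G_i^{-1}N_{S_i}^\top N_{S_{0'}} .$$
The coefficient of $s_i$ depends on $i$ only through $(S_i,S_{i'})$. Grouping by this pair adds at most $4^m$ classes, as required.

Now consider the polynomial $\psi(y)=\Gamma_S(X(b^\top y,M^\top y))$ in $y\in\mathbb R^K$.

Suppose that $\psi\equiv0$. In a NO instance, $b$ lies outside the span of the vectors $M\mathbf 1_U$, where $U$ ranges over the classes. So some $y^*$ is orthogonal to all these vectors and has $b^\top y^*=1$. Moving from $\bar y$ along $y^*$ changes $t$ freely and preserves the class sums. Thus $\Gamma_S(X(t,\bar s))=0$ for all $t$, and $D_S(W)=0$.

Suppose that $\psi\not\equiv0$. The digits in base $mK^m+1$ of a sum of $d<m$ numbers $k_e$ are the first $m$ power sums of the indices $e$. These determine the multiset of indices. Substituting $y_e=x^{k_e}$ therefore turns $\psi$ into a nonzero integer polynomial in $x$, with coefficients smaller than $Q$ in absolute value. Such a polynomial cannot vanish at $Q$, so $\Gamma_S(X(\bar t,\bar s))=\psi(\bar y)$ is a nonzero integer.

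On $|t-\bar t|\le1$, the derivative of $\Gamma_S(X(t,\bar s))$ is at most $mLR^m$ in absolute value. The two factors in (3) therefore have the same sign, and $D_S(W)>0$.

Hence $W$ is $m$-determinate for NO instances and is not for YES instances. ∎
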